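# Remembering and Forgetting Prompts with Sparse Contextual Bigrams

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Sparse Contextual Bigram (SCB) of Ren, Wang and Lee, the last token selects an earlier position, and a fixed transition matrix is applied to the token found there. We ask how long the text generated by an SCB depends on its prompt after the prompt has left the context window. Let $T$ be the window length and $\varepsilon$ the probability with which the transition matrix ignores its input. If $\varepsilon>1/2$, every SCB forgets its prompt within $O(T\log T)$ tokens, and at $\varepsilon=1/2$ it does so within $O(T^2)$ tokens. When the last token may attend to itself, this threshold is sharp: for every $\varepsilon<1/2$, some SCB remembers for $e^{\Omega(T)}$ tokens. When it may not, as in the original definition, we obtain exponential memory at $\varepsilon=1/10$. We further show that the token frequencies of the generated text can follow the replicator dynamics of any matrix game. This holds for every $\varepsilon<1/2$ in the first model and for small $\varepsilon$ in the second. All our constructions read one position per step and have vocabulary size $O(\log T)$.

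## 1 Introduction

A language model with a sliding window eventually sees nothing but its own output. From then on, information about the prompt survives only if the model keeps rewriting it, and each rewrite adds sampling noise. Long memory therefore requires error correction. It is not clear that one attention head, with no feed-forward layer, can provide any.

The **Sparse Contextual Bigram** (SCB) [16] is a minimal setting for this question. Its only nonlinearity is that the last token chooses where to look. Ren, Wang and Lee prove that a one-layer linear transformer learns an SCB from i.i.d. contexts. They also observe that the model can be run on its own output, and they leave open the problem of learning from such text. We ask about the text itself: *how long does it remember its prompt?*

There is a simple reason to expect a short memory. Each token is a noisy image of a single earlier token under the transition matrix $P$. If the choice of position were independent of its content, token frequencies would evolve by $y\mapsto Py$ and converge quickly. This prediction can fail completely, because a token can point back to the place it was copied from. Our results are as follows.

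- **Forgetting:** At noise level $\varepsilon\ge1/2$, every SCB forgets in polynomial time, whatever its vocabulary size and sparsity (Theorem 3.1).
- **Sharp threshold:** With self-attention, memory can last $e^{\Omega(T)}$ steps at every $\varepsilon<1/2$. In the cross-attention model of [16], under all the data assumptions made there, it can last this long at $\varepsilon=1/10$ (Theorem 3.2).
- **Universality:** The attention pattern can make token frequencies follow any replicator equation. With self-attention, this holds all the way up to the threshold (Theorem 4.1).

### 1.1 Related works

**Chains with long memory.** If its attention ignores the last token, an SCB is a mixture transition distribution [15], or imitation model. Such chains forget at every positive noise level, and De Santis and Piccioni [7] characterize uniqueness for them even with unbounded lags. Bramson and Kalikow [4] obtain a phase transition for positive kernels by taking majorities over growing windows, whereas an SCB inspects two tokens per step. Our upper bound adapts the backward exploration used in perfect simulation [5, 9]. Most of our work lies in the matching construction.

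**Long generation from transformers.** Ildiz et al. [10] find winner-takes-all behavior for an attention layer that copies without noise from a growing context. Blumer et al. [3] study a layer without positional embeddings through its token frequencies. Xiang [17] studies the decay of the prompt's influence along a shared continuation. Yellin Bergovoy et al. [18] measure sliding-window memory in trained models and find that a stated value is lost within ten window lengths. To our knowledge, neither a sharp noise threshold for this memory nor the universality in Theorem 4.1 was known for an attention model.

**Noisy circuits.** Storing a bit with noisy gates is a classical problem [13, 8]. We use the method of Makur, Mossel and Polyanskiy [12], which combines a bistable population map with concentration. Those works can use error-correcting gates such as majority. Here the only gate is a selector, its control input is always the preceding token, and the wiring is invariant in time.

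**Replicator dynamics.** Our expansion around neutral copying follows the weak-selection idea of evolutionary game theory [14, 6]. Andrade et al. [2] show that replicator equations can approximate arbitrary flows. Lee-Jenkins [11] uses a replicator equation for a different purpose, to describe the softmax within one decoding step.

### 1.2 Outline of this paper

Section 2 defines the generated process and its memory time. Section 3 states the threshold results and introduces the population process behind them. Section 4 treats token frequencies. Complete proofs are in the appendices.

## 2 Setup

**Notations.** We write $[N]=\{1,\dots,N\}$, $e_k$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\mathrm{TV}$ for total variation distance. Transition matrices are column-stochastic.

### 2.1 Data-generating model

An SCB consists of a transition matrix $P\in\mathbb R^{N\times N}$ and, for each token $k\in[N]$, a distribution $q^{(k)}$ on at most $Q$ lags. Given a prompt $x_{-T},\dots,x_0$, it generates text by
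$$D_t\sim q^{(x_{t-1})},\qquad x_t\sim P_{\cdot,\,x_{t-D_t}},\qquad t\ge1 .$$
With **cross-attention**, the lags lie in $\{2,\dots,T+1\}$. This is exactly the sliding-window model of [16, Section 2.1]. With **self-attention**, lag $1$ is also allowed, as under the usual causal mask. The second class contains the classical bigram model.

Our upper bound needs no further hypothesis. Our constructions satisfy the following, which is Assumption 2.1 of [16] with sparsity and condition number both equal to one.

**Assumption 2.1 (Regular SCB).**

(a) **(One position)** $Q=1$.

(b) **(Uniform marginal)** The stationary distribution of $P$ is uniform.

(c) **(Nontrivial transition)** $\|P\|_F^2\ge2$.

(d) **(Long window)** $T\ge N^{10}$.

### 2.2 Noise level and memory time

The **noise level** is
$$\varepsilon:=\sum_n\min_m P_{n,m},\qquad \rho:=1-\varepsilon .$$
Thus $P=\varepsilon\nu\mathbf 1^\top+\rho\Pi$ for a distribution $\nu$ and a transition matrix $\Pi$. With probability $\varepsilon$, a step is a *noise step*, which outputs a fresh sample from $\nu$.

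Let $\Delta(t)$ be the largest TV distance between the laws of the window $(x_{t-T},\dots,x_t)$ under two prompts. It is nonincreasing in $t$. The **memory time** is
$$t_{\rm mem}:=\min\{t:\Delta(t)\le1/4\}.$$
For $\varepsilon>0$, this is the mixing time of the window chain up to a constant factor.

## 3 Results for remembering and forgetting

**Theorem 3.1 (Forgetting).** *Every SCB with $\varepsilon\ge1/2$, with either kind of attention, satisfies*
$$\Delta\big(n(T+1)\big)\le(T+1)\min\Big\{(2\rho)^n,\ \frac2{n+2}\Big\}\qquad\text{for all integers } n\ge1.$$
*Hence $t_{\rm mem}=O_\varepsilon(T\log T)$ if $\varepsilon>1/2$, and $t_{\rm mem}\le8(T+1)^2$ if $\varepsilon=1/2$.*

**Theorem 3.2 (Remembering).** *Consider either*

(a) *self-attention and any $\varepsilon\in(0,1/2)$, or*

(b) *cross-attention and $\varepsilon=1/10$.*

*There is $c>0$ such that, for all large $T$, some regular SCB with noise level $\varepsilon$ and $N=O(\log T)$ has $t_{\rm mem}\ge e^{cT}$.*

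The critical noise level for superpolynomial memory is therefore exactly $1/2$ with self-attention. With cross-attention it lies in $[1/10,1/2]$.

**Remark on the orders.** Both $e^{\Theta(T)}$ and $T\log T$ are optimal for fixed $\varepsilon\in(0,1)$. A run of $T+1$ noise steps erases any prompt, so $t_{\rm mem}\le e^{O(T)}$ always. Noisy copying of bits at lag $T+1$ keeps a bias $\rho^n$ after $n$ rounds, which is detectable while $\rho^{2n}T$ is large.

### 3.1 The population process

Our constructions mix bounded lags with lags of order $T$. We first idealize the long lags as independent samples from a distribution.

A **rule** consists of a finite set $\Sigma$ of *types*, a noise level $\varepsilon\in(0,1/2)$, a law $\nu$ on $\Sigma$, and laws $r^{(k)}$ on $\{1,\dots,R,\infty\}$ for $k\in\Sigma$. Given distributions $y_t$ on $\Sigma$, called *fields*, the **driven chain** $(\xi_t)$ evolves as follows.

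- With probability $\varepsilon$, draw $\xi_t\sim\nu$.
- Otherwise draw $D\sim r^{(\xi_{t-1})}$. Set $\xi_t=\xi_{t-D}$ if $D<\infty$, and draw $\xi_t\sim y_t$ if $D=\infty$.

A run of $R$ noise steps resets this chain. For a constant field $y$, it therefore has a unique stationary law. The one-site marginal $\Phi(y)$ of this law defines the **population map**.

The next lemma says that an actual SCB follows this map, up to exponentially rare failures.

**Lemma 3.3 (Realization).** *Fix a rule whose $\nu$ has positive rational entries, and fix $\gamma>0$ and $a\in(0,1/2]$. There is $c>0$ such that, for all large $T$, there are a regular SCB with noise level $\varepsilon$ and $N=O(\log T)$, and a map from its tokens onto $\Sigma$, with the following property. Let $\xi_t$ be the type of $x_t$, and put*
$$w=\lfloor aT\rfloor,\qquad Y_s=\frac1w\sum_{u=s-w+1}^{s}e_{\xi_u}.$$
*For every prompt and every interval $I$ of at most $w$ positive integers,*
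$$\mathbb P\Big(\Big\|\sum_{t\in I}\big(e_{\xi_t}-\Phi(Y_{t-T+w-1})\big)\Big\|_1>\gamma w\Big)\le e^{-cT}.\tag{1}$$
*If the rule never uses lag $1$, the SCB has cross-attention.*

A **trap** is a nonempty set $K$ of distributions on $\Sigma$, defined by finitely many weak affine inequalities that all hold strictly on $\Phi(K)$.

**Lemma 3.4 (Two traps give memory).** *If the rule in Lemma 3.3 has two disjoint traps, then for $a=1/2$ and small $\gamma$ the resulting SCB has $t_{\rm mem}\ge e^{\Omega(T)}$.*

### 3.2 Why the threshold is one half

Looking backward, a token that is not noise depends on two others: its predecessor and the token that was read. Its ancestors are dominated by a branching process with mean $2\rho$. This gives Theorem 3.1.

The same factor can be attained forward in time. Let *blank* tokens use lag $\infty$ and *marked* tokens use lag $1$, and let noise be almost always blank. While marked tokens are rare, each is read once by itself and, on average, once by a blank. They therefore spread when $2\rho>1$, and settle at density $(1-2\varepsilon)/(1-\varepsilon)$.

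Spreading alone stores nothing, since noise also creates marked tokens. To store a bit, we use two marked types and make the majority type slightly fitter. Section 4 provides this effect.

For cross-attention, Appendix D gives an explicit rule with three types, whose lags are $\infty$, $2$ and $3$. The last two types sustain each other in the repeating pattern $323\,323\cdots$. Starting this pattern requires both types, so they die back when rare and persist when common.

## 4 Results for token frequencies

The replicator equation of a matrix $A\in\mathbb R^{d\times d}$ is the following flow on the probability simplex:
$$\dot z=f_A(z),\qquad f_A(z)_i:=z_i\big((Az)_i-z^\top Az\big).\tag{2}$$
Put $p_*=(1-2\varepsilon)/(1-\varepsilon)$ for self-attention and $p_*=1$ for cross-attention. We call $x_{(n-1)T+1},\dots,x_{nT}$ the $n$-th *page* of the text.

**Theorem 4.1 (Universality).** *Fix $A$, a horizon $\tau>0$ and an accuracy $\gamma\in(0,1)$. Consider self-attention with any $\varepsilon\in(0,1/2)$, or cross-attention with $0<\varepsilon\le\varepsilon_0(A,\tau,\gamma)$. There are $h\in(0,\gamma)$ and $c>0$ such that, for all large $T$, some regular SCB with noise level $\varepsilon$ and $N=O(\log T)$ has disjoint token sets $V_1,\dots,V_d$ with the following property. For every solution $z(\cdot)$ of (2), there is a prompt for which, with probability at least $1-e^{-cT}$,*
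$$\big|\text{frequency of }V_i\text{ on page }n-p_*z_i(nh)\big|\le\gamma\qquad\text{for all }i\in[d],\ 1\le n\le\tau/h .$$

Every $C^1$ flow on a simplex can be approximated, on a finite horizon and to any accuracy, by a flow embedded in some replicator equation [2, Theorem 1]. In that sense, the token frequencies of an SCB can imitate any smooth dynamics.

The mechanism is rereading. Suppose a token of type $k$ uses lag $\ell$ and retrieves a token of type $i$. If type $i$ then uses lag $\ell+1$, it reads the same source again and gains a copy. So type $i$ benefits in proportion to the frequency of type $k$, and different pairs of lags can encode different parts of $A$.

Formally, let $\kappa_1,\dots,\kappa_d$ be finitely supported laws on lags $\ge3$, and let $\eta>0$ be small. We use the following **game rules**.

- *Cross-attention.* Take $\Sigma=[d]$, $\nu$ uniform, $\varepsilon\le\eta^3$, and $r^{(i)}=(1-\eta)\delta_\infty+\eta\kappa_i$.
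- *Self-attention.* Take $\Sigma=\{0\}\cup[d]$ and $r^{(0)}=\delta_\infty$. For $i\in[d]$, take $r^{(i)}=(1-\eta)\delta_1+\eta\kappa_i$ and $\nu_i=1/\lceil d\eta^{-3}\rceil$.

Write $p(y)=\sum_{i\in[d]}y_i$ and $z(y)=(y_1,\dots,y_d)/p(y)$.

**Lemma 4.2 (Population map of a game rule).** *Fix $A$, and in the self-attention case fix $\varepsilon\in(0,1/2)$. There are $\lambda,C>0$ such that, for all small $\eta$, the laws $\kappa_i$ can be chosen as follows. For every $y$ in $S:=\{y:|p(y)-p_*|\le C\eta\}$,*
$$|p(\Phi(y))-p_*|<C\eta,\qquad z(\Phi(y))=z(y)+\lambda\eta^2f_A(z(y))+O(\eta^3).$$
*All constants depend only on $A$ and, for self-attention, on $\varepsilon$.*

## 5 Conclusion and discussion

Letting the last token choose where to look changes the long-run behavior of a copying model. Without that choice, any positive noise erases the prompt in $O(T\log T)$ steps. With it, one head can correct errors for exponentially long, and with self-attention it can do so exactly when $\varepsilon<1/2$. The models of Theorem 3.2(b) satisfy the hypotheses of the learning theorem in [16], so those hypotheses do not imply that the generated text mixes in polynomial time.

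Three questions remain. What is the exact threshold for cross-attention? What is the longest memory at $\varepsilon=1/2$? How long can memory last when both $N$ and $Q$ are fixed?

## A Limitation

We determine the threshold exactly only for self-attention, and the constant $1/10$ is not optimized. The lower bounds concern designed attention patterns, not random or trained ones. Their constants deteriorate as $\varepsilon\uparrow1/2$, so the required $T$ can be very large. Theorem 4.1 holds on a fixed horizon.

## B Forgetting

*Proof of Theorem 3.1.* For each $t\ge1$, independently sample a coin that marks $t$ as a noise step with probability $\varepsilon$, and a noise token from $\nu$. Also sample, for every token $k$, a lag $D_t(k)\sim q^{(k)}$ and a token $U_t(k)\sim\Pi_{\cdot,k}$. These variables generate the text from all prompts at once.

Fix one prompt, and evaluate $x_s$ by the following recursion.

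1. If $s\le0$, or if $x_s$ has already been evaluated, return its value.
2. Otherwise reveal the coin at $s$. If it shows noise, return the noise token.
3. Otherwise evaluate $k=x_{s-1}$, then evaluate $k'=x_{s-D_s(k)}$, and return $U_s(k')$.

Indices strictly decrease along nested calls. Hence every call that reaches step 2 reveals a new coin, independent of everything seen so far.

Replace each call that stops at step 1 by an independent Galton–Watson tree in which a vertex has two children with probability $\rho$ and none otherwise. Read the enlarged call tree in depth-first order. Each vertex has two children with conditional probability $\rho$, given the preceding vertices. Since $\rho\le1/2$, this exploration ends almost surely, and the enlarged tree has that same Galton–Watson law.

Let $u_n$ be the probability that it reaches depth $n$. Then $u_0=1$ and $u_{n+1}=\rho(2u_n-u_n^2)$, so $u_n\le(2\rho)^n$. Also $u_{n+1}\le u_n(1-u_n/2)$, which gives $u_n\le2/(n+2)$ by induction.

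Take $s$ in the window ending at $n(T+1)$. Each call lowers the index by at most $T+1$, so calls at depth less than $n$ have positive index. With probability at least $1-u_n$, the recursion thus never inspects the prompt, and $x_s$ is the same for all prompts. A union bound over the window finishes the proof. ∎

If $q^{(k)}$ does not depend on $k$, the first call in step 3 is unnecessary. The tree is then a path, and $\Delta(n(T+1))\le(T+1)\rho^n$ for every $\varepsilon$.

## C From the population process to the SCB

**Lemma C.1 (Coupling).** *Take two driven chains with the same $\Sigma,R,\varepsilon$ and arbitrary states at time $t-m$. Let $\delta_u$ be the sum of the TV distances between their fields at step $u$, their noise laws, and their lag laws, the last maximized over types. Then*
$$\mathrm{TV}(\xi_t,\xi'_t)\le(1-\varepsilon^R)^{\lfloor m/R\rfloor}+\sum_{u=t-m+1}^t\delta_u .$$
*In particular, $\Phi(y)$ is uniformly continuous in $(y,\nu)$.*

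*Proof.* Use the same noise times. Maximally couple the noise values, the field samples and, whenever the preceding types agree, the lags. If no coupling fails, the chains agree from the first run of $R$ noise steps onward. There are $\lfloor m/R\rfloor$ disjoint opportunities for such a run. ∎

### Proof of Lemma 3.3

Fix an integer $m$ and a number $\zeta>0$, to be chosen below independently of $T$.

**Part I: Long lags.** We use the random-generator argument of Alon and Roichman [1]. Let $\Lambda$ be a multiset of $J=\lceil4\zeta^{-2}\log(16w)\rceil$ independent uniform samples from $W=\{T-w+1,\dots,T\}$. By Hoeffding's inequality and a union bound, with probability at least $1-8we^{-J\zeta^2/4}>0$,
$$\Big|\frac1J\sum_{\ell\in\Lambda}\chi(\ell)-\frac1w\sum_{\ell\in W}\chi(\ell)\Big|\le\zeta\quad\text{for every character }\chi\text{ of }\mathbb Z_{2w}.\tag{3}$$
Fix such a $\Lambda$, and define
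$$y_t=\frac1J\sum_{\ell\in\Lambda}e_{\xi_{t-\ell}},\qquad \bar y_t=\frac1w\sum_{\ell\in W}e_{\xi_{t-\ell}}=Y_{t-T+w-1}.$$
For $s<t\le s+w$, these vectors involve only $2w-1$ consecutive positions, all before $s$. Regard the indicator of each type on those positions as a function on $\mathbb Z_{2w}$, padded with one zero. Each coordinate of $y_t-\bar y_t$ is then a cyclic convolution. Parseval's identity and (3) give $\sum_t\|y_t-\bar y_t\|_2^2\le2w\zeta^2$. By Cauchy–Schwarz, for every text,
$$\sum_{t=s+1}^{s+w}\|y_t-\bar y_t\|_1\le\zeta w\sqrt{2|\Sigma|}.\tag{4}$$

**Part II: The SCB.** Round each $r^{(k)}$, within TV distance $\zeta$ and keeping its support, to a rational law. Let $B_0$ be a common denominator of the rounded laws. Replace lag $\infty$ by a uniform element of $\Lambda$. The resulting lag laws have weights that are multiples of $1/B$, where $B=B_0J$.

Choose $N_0\ge5$ and assign types to $[N_0]$ so that a uniform element has type law $\nu$. The vocabulary is $[N_0]\times[B]$, and token $(v,b)$ has the type of $v$. Give each token a single lag in such a way that, for fixed $v$ and uniform $b$, this lag has the law just constructed for the type of $v$. Set
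$$P=\Big(\rho I+\frac{\varepsilon}{N_0}\mathbf 1\mathbf 1^\top\Big)\otimes\frac{\mathbf 1\mathbf 1^\top}{B}.$$
This matrix is positive and doubly stochastic, and its noise level is $\varepsilon$. Moreover $\|P\|_F^2=1+(N_0-1)\rho^2\ge2$ and $N=N_0B=O(\log T)$. So the SCB is regular for large $T$. It uses lag $1$ only if the rule does.

**Part III: Expectations.** Let $I$ start at $s+1$, and condition on the text up to time $s$. This fixes $y_t$ and $\bar y_t$ for $t\in I$. The second coordinate of each new token is uniform and independent of its type and of the past. From step $s+2$ on, the types in $I$ therefore follow the driven chain of the rounded rule, with fields $y_t$.

For $t>s+m$, apply Lemma C.1 to this chain and the stationary chain of the original rule with constant field $\bar y_t$. Since $\|\bar y_u-\bar y_t\|_1\le2|t-u|/w$,
$$\|\mathbb Ee_{\xi_t}-\Phi(\bar y_t)\|_1\le2(1-\varepsilon^R)^{\lfloor m/R\rfloor}+\sum_{u=t-m+1}^t\Big(2\zeta+\|y_u-\bar y_u\|_1+\frac{2m}w\Big).$$
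By (4), the sum of the left side over all $t\in I$ is at most
$$2w(1-\varepsilon^R)^{\lfloor m/R\rfloor}+m\zeta w\big(2+\sqrt{2|\Sigma|}\big)+2m^2+2m .$$
Choose $m$ large and then $\zeta$ small. For large $T$, this bound is at most $\gamma w/2$.

**Part IV: Concentration.** Reveal the types in $I$ one at a time, and consider the Doob martingale of the number of occurrences of a fixed type. Two continuations from different states can be coupled to agree after the next run of $R$ noise steps. The expected wait for that run is at most $R\varepsilon^{-R}$. The martingale increments are thus bounded by $1+R\varepsilon^{-R}$. Azuma's inequality and a union bound over $\Sigma$ give (1). ∎

### Proof of Lemma 3.4

For a distribution $y$, call a prompt a **$y$-prompt** if $\|\sum_{t\in I}(e_{\xi_t}-y)\|_1\le\gamma w$ on each of its intervals $I$ of length at most $w$. For large $T$ these exist for every $y$: sample the types independently from $y$, and apply Hoeffding's inequality and a union bound.

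Let $K$ be either trap, and let $H$ be the convex hull of $\Phi(K)$. The inequalities defining $K$ are strict on the compact set $H$. For small $\gamma$, every distribution within $\ell_1$-distance $2\gamma$ of $H$ therefore lies in $K$.

Start from a $y$-prompt with $y\in H$. Then $Y_s\in K$ for $w-T\le s\le0$. With probability at least $1-ne^{-cT}$, the norm in (1) is at most $\gamma w$ for all the intervals $(\max\{0,s-w\},s]$ with $1\le s\le n$.

On this event, suppose that all $Y_u$ with $w-T\le u<s$ lie in $K$. Split the block defining $Y_s$ into its prompt part and its generated part. This shows that $Y_s$ is within $2\gamma$ of a convex combination of $y$ and points of $\Phi(K)$, so $Y_s\in K$. By induction, $Y_n\in K$.

The traps are disjoint and $Y_n$ is a function of the window. Hence $\Delta(n)\ge1-2ne^{-cT}$. ∎

## D A three-type rule for cross-attention

Take types $0,2,3$ with deterministic lags $\infty,2,3$ respectively, and take $\varepsilon=1/10$.

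**Lemma D.1.** *For some $\delta>0$ and every $\nu$ close enough to the point mass at $0$, the sets*
$$K=\{y:y_3\ge1/4,\ y_2\ge1/9\},\qquad K'=\{y:y_2+y_3\le\delta\}$$
*are disjoint traps.*

*Proof.* By Lemma C.1 and compactness, it suffices to treat the case where noise always has type $0$.

**Part I: The population map.** Let $[\,\cdot\,]$ denote the stationary probability of a word, written with its oldest letter first. Put $\alpha=\rho y_3$, $\beta=\rho y_2$, $u=[0]$ and $v=[32]$.

The rule gives $[22]=\rho[22]$ and $[333]=\rho[333]$, so both vanish. It also gives
$$[02]=\beta u,\quad[03]=\alpha u,\quad[2]=\beta u+v,\quad[23]=[323]=\rho v,\quad[233]=\rho^2v .$$
Hence $[20]=[2]-[23]=\beta u+\varepsilon v$. Stationarity gives $[20]+[30]=[02]+[03]$, so $[30]=\alpha u-\varepsilon v$. Since type $3$ copies from three steps back,
$$v=\rho([203]+[233])=\rho\alpha(\beta u+\varepsilon v)+\rho^3v,$$
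$$[33]=\rho([303]+[323])=\rho\alpha(\alpha u-\varepsilon v)+\rho^2v .$$
Solve the first equation for $v$, and use $[3]=[03]+[23]+[33]$. At $\rho=0.9$ we obtain $\Phi(y)\propto(1,X_2,X_3)$, where
$$X_2=\beta(1+k),\qquad X_3=\alpha+0.9\alpha^2+\beta km,\qquad k=\frac{9\alpha}{2.71-0.9\alpha},\qquad m=1.71-0.09\alpha .$$

**Part II: The traps.** On $K'$ we have $\Phi_2+\Phi_3\le X_2+X_3\le0.9\delta+O(\delta^2)<\delta$ for small $\delta$.

On $K$ we have $0.225\le\alpha\le0.8$ and $\beta\ge0.1$. Hence $k\ge3.58\alpha\ge0.8$ and $1.63\le m\le1.69$. The inequality $\Phi_3>1/4$ is equivalent to $3X_3-X_2>1$, and
$$3X_3-X_2=3(\alpha+0.9\alpha^2)+\beta\big(k(3m-1)-1\big)\ge0.81+0.1(0.8\cdot3.89-1)>1.02 .$$
The inequality $\Phi_2>1/9$ is equivalent to $8X_2-X_3>1$, and
$$8X_2-X_3=\beta\big(8+k(8-m)\big)-\alpha-0.9\alpha^2\ge0.8+1.25\alpha-0.9\alpha^2 .$$
The right side is concave, and it exceeds $1.03$ at both $\alpha=0.225$ and $\alpha=0.8$. ∎

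## E The population map of a game rule

This section proves Lemma 4.2. Put $\sigma=0$ for cross-attention and $\sigma=\rho$ for self-attention. With the convention $0^0=1$, define
$$g(n)=\sum_{m\ge0}\sigma^{m+|n-1-m|},\qquad G_{ik}=\sum_{D,D'}\kappa_i(D)\kappa_k(D')\,g(D-D').$$
For $\sigma=0$, $g$ is the indicator of $n=1$. In both cases $g(n)\to0$ as $|n|\to\infty$. We first show that $G$ can encode any game, and then that $\Phi$ follows the replicator field of $G$. Throughout, $p=p(y)$, $z=z(y)$ and $\bar\kappa=\sum_kz_k\kappa_k$.

### E.1 Encoding the game

**Lemma E.1.** *There are constants $c_1>0$ and $c_2$, depending only on $A$ and $\sigma$, with the following property. For every integer $L\ge3$, there are laws $\kappa_i$ on $\{jL,\,jL+1:j\in[2d]\}$ such that every entry of $G-c_1A-c_2\mathbf 1\mathbf 1^\top$ has absolute value at most $\sup_{|n|\ge L-1}g(n)$.*

*Proof.* We have $(g(1),g(0),g(-1))=(1,\sigma,\sigma^2)/(1-\sigma^2)$. Suppose that $\kappa_i(\ell)=u_i$ and $\kappa_i(\ell+1)=v_i$. The terms of $G$ with $D,D'\in\{\ell,\ell+1\}$ then sum to
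$$\frac{(v+\sigma u)(u+\sigma v)^\top}{1-\sigma^2}.$$
For each $k\in[d]$, solve $v^k+\sigma u^k=Ae_k$ and $u^k+\sigma v^k=e_k$, which is possible since $\sigma<1$. Give the pairs of lags with $j=2k-1$ and $j=2k$ the weight vectors
$$(u,v)=\frac1{4d}\big(\mathbf 1\pm\delta u^k,\ \mathbf 1\pm\delta v^k\big),$$
using one sign for each pair. For small $\delta>0$, each $\kappa_i$ is a probability law. Together, these two pairs contribute
$$\frac{2}{(4d)^2(1-\sigma^2)}\Big((1+\sigma)^2\mathbf 1\mathbf 1^\top+\delta^2Ae_ke_k^\top\Big).$$
Now sum over $k$. All remaining terms of $G$ have $|D-D'|\ge L-1$. ∎

Adding a multiple of $\mathbf 1\mathbf 1^\top$ to a matrix does not change its replicator field. For large $L$ we therefore have
$$f_G=c_1f_A+O(\eta).\tag{5}$$

### E.2 Proof of Lemma 4.2 for cross-attention

Here $p=p_*=1$, so the first claim is trivial and $z=y$. Each step of the stationary chain is independently a noise step, a *special* step that uses some $\kappa_j$, or a *plain* step that samples the field. Given these modes, the plain steps have independent values with law $y$. Since $\varepsilon\le\eta^3$,
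$$\Phi(y)_i=(1-\eta)y_i+\eta\sum_{j,D}\kappa_j(D)\,\mathbb P(\xi_{-1}=j,\ \xi_{-D}=i)+O(\eta^3).$$

Fix $D$. Consider the steps $-1$, $-2$, $-D$, $-D-1$, and the steps $-1-D'$ and $-D-D'$ for the $4d$ possible lags $D'$. Outside an event of probability $O(\eta^2)$, none of them is noise and at most one is special. There are then two cases.

- If step $-1$ is plain, the pair $(\xi_{-1},\xi_{-D})$ has law $y\otimes y$.
- If step $-1$ is special, which has probability $\eta+O(\eta^2)$, it copies position $-1-D'$. The lag $D'$ is chosen by $\xi_{-2}$, so it has law $\bar\kappa$ and is independent of the plain values before position $-2$. The two tokens are equal if $D'=D-1$, and independent otherwise.

Therefore
$$\mathbb P(\xi_{-1}=j,\ \xi_{-D}=i)=y_iy_j+\eta\,\bar\kappa(D-1)(\delta_{ij}y_i-y_iy_j)+O(\eta^2).$$
Since $\sum_D\kappa_j(D)\bar\kappa(D-1)=(Gy)_j$, we get $\Phi(y)=y+\eta^2f_G(y)+O(\eta^3)$. By (5), the lemma holds with $\lambda=c_1$. ∎

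### E.3 Proof of Lemma 4.2 for self-attention

Assume $p\ge p_*/2$. Take $L$ so large that (5) holds and $D\rho^D\le\eta^2$ for all $D\ge L$. No implied constant below depends on $L$. Vectors are indexed by $[d]$. Let $(\xi_t)$ be the stationary driven chain, and put $\phi_i=\Phi(y)_i$ and $\phi=\sum_{i\in[d]}\phi_i$. For $j\in[d]$,
$$\begin{aligned}\mathbb P(\xi_n=j\mid\text{past})=\varepsilon\nu_j+\rho\Big(&y_j1\{\xi_{n-1}=0\}+(1-\eta)1\{\xi_{n-1}=j\}\\&+\eta\sum_{k,D'}\kappa_k(D')1\{\xi_{n-1}=k,\ \xi_{n-D'}=j\}\Big).\end{aligned}\tag{6}$$

**Part I: The total density.** Let $(\xi_t^0)$ be the stationary chain with $\eta=0$ and with noise always of type $0$. It is a first-order Markov chain. Taking expectations in (6) gives
$$\mathbb P(\xi^0_t=i)=Fz_i,\qquad F:=\frac{\rho p}{\varepsilon+\rho p}.$$
Couple the two chains through the same noise times and field samples. They agree at time $t$ unless the last noise value was nonzero or a lag has been drawn from some $\kappa_k$ since then. Thus
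$$\mathbb P(\xi_t\ne\xi_t^0)\le\eta^3+\eta/\varepsilon\le2\eta/\varepsilon .\tag{7}$$
Moreover,
$$|F-p_*|=\frac{\varepsilon|p-p_*|}{\varepsilon+\rho p}\le2\varepsilon|p-p_*| .$$
Set $C=4/(\varepsilon(1-2\varepsilon))$. For small $\eta$, every $y\in S$ has $p\ge p_*/2$ and satisfies $|\phi-p_*|\le2\varepsilon C\eta+2\eta/\varepsilon<C\eta$. This is the first claim.

**Part II: Covariances.** Define vectors $c_i(n)$ and $b_i(n)$ by
$$c_i(n)_j=\operatorname{Cov}\big(1\{\xi_n=j\},1\{\xi_0=i\}\big),$$
$$b_i(n)_j=\sum_{k,D'}\kappa_k(D')\operatorname{Cov}\big(1\{\xi_{n-1}=k,\ \xi_{n-D'}=j\},1\{\xi_0=i\}\big).$$
For $n\ge1$, equation (6) gives
$$c_i(n)=Mc_i(n-1)+\rho\eta\,b_i(n),\qquad M=\rho\big((1-\eta)I-pz\mathbf 1^\top\big).\tag{8}$$
The matrix $M$ multiplies $e_i-z$ by $\rho(1-\eta)$ and multiplies $z$ by $\rho(1-\eta-p)$. In particular, $\|M^m\|_{1\to1}\le3\rho^m$.

For the chain $\xi^0$, solving (8) with $\eta=0$ gives
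$$c_i^0(n)=F\rho^{|n|}z_i\big((e_i-z)+(1-F)(1-p)^{|n|}z\big).\tag{9}$$
The $j$-th entry is symmetric in $i$ and $j$, so (9) holds for negative $n$ as well.

By (7), we may compute $b_i(n)$ in the chain $\xi^0$ at a cost of $O(\eta)$. Position $n-1$ comes at least $\min\{n,D'\}-1$ steps after both $0$ and $n-D'$, and a single noise step resets $\xi^0$. Up to an error $O(\rho^n+\rho^{D'})$, we can therefore replace $1\{\xi^0_{n-1}=k\}$ by its mean $Fz_k$. With (9), this yields
$$b_i(n)=F^2z_i\big(\beta_n(e_i-z)+\beta'_nz\big)+O(\eta+\rho^n),\qquad\beta_n=\sum_{D'}\bar\kappa(D')\rho^{|n-D'|},$$
where $\beta_n'\in[0,1]$ does not depend on $i$.

For $D\ge L$, iterating (8) gives
$$c_i(D-1)=M^{D-1}c_i(0)+\rho\eta\sum_{m=0}^{D-2}M^mb_i(D-1-m).$$
The first term and the errors in $b_i$ contribute $O(\rho^D+\eta^2+\eta D\rho^D)=O(\eta^2)$. The coefficient of $e_i-z$ is $\rho\eta F^2z_i$ times
$$\sum_{m=0}^{D-2}\rho^m(1-\eta)^m\beta_{D-1-m}=\sum_{D'}\bar\kappa(D')g(D-D')+O(\eta).$$
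Collecting the multiples of $z$, we obtain
$$c_i(D-1)=\rho\eta F^2z_i\Big(\sum_{D'}\bar\kappa(D')g(D-D')\,e_i+\theta_Dz\Big)+O(\eta^2),\tag{10}$$
where $\theta_D=O(1)$ does not depend on $i$.

**Part III: The proportions.** Take expectations in (6), and use $\mathbb P(\xi_{n-1}=j,\ \xi_{n-D}=i)=\phi_j\phi_i+c_i(D-1)_j$. This gives
$$\big(\varepsilon+\rho\eta(1-\phi)\big)\phi_i=\rho(1-\phi)pz_i+\rho\eta\sum_{j,D}\kappa_j(D)\,c_i(D-1)_j+O(\eta^3).$$
By (10), the right side equals
$$z_i\big(Z+\rho^2\eta^2F^2(Gz)_i\big)+O(\eta^3),$$
where $Z$ does not depend on $i$. Since $\phi=F+O(\eta)$ and $\rho(1-F)p=\varepsilon F$, we have $Z=\varepsilon F+O(\eta)$. Dividing by the sum over $i$ gives
$$z(\Phi(y))=z+\frac{\rho^2F}{\varepsilon}\,\eta^2f_G(z)+O(\eta^3).$$
On $S$ we have $F=p_*+O(\eta)$. By (5), the lemma holds with $\lambda=c_1\rho^2p_*/\varepsilon$. ∎

## F Proof of the main theorems

*Proof of Theorem 3.2.* For (b), take a positive rational $\nu$ in Lemma D.1 and apply Lemma 3.4.

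For (a), apply Lemma 4.2 with $d=2$ and $A=I$, and put $h=\lambda\eta^2$. For $i=1,2$, let
$$K_i=\{y\in S:y_i\ge\tfrac34p(y)\}.$$
On $K_i$ we have $f_A(z)_i=z_i(1-z_i)(2z_i-1)\ge\frac38(1-z_i)$. For small $\eta$, it follows that
$$1-z(\Phi(y))_i\le\Big(1-\frac{3h}8\Big)(1-z_i)+O(\eta^3)\le\frac14-\frac{3h}{32}+O(\eta^3)<\frac14 .$$
The inequalities defining $S$ are also strict on $\Phi(S)$. So $K_1$ and $K_2$ are disjoint traps, and Lemma 3.4 applies. ∎

*Proof of Theorem 4.1.* Take the rule of Lemma 4.2, and put $h=\lambda\eta^2$ and $n_*=\lfloor\tau/h\rfloor$. Let $y^{(0)}$ satisfy $p(y^{(0)})=p_*$ and $z(y^{(0)})=z(0)$, and define $y^{(n)}=\Phi(y^{(n-1)})$.

All iterates lie in $S$. Their proportions follow Euler's scheme for (2) with step $h$ and an error $O(\eta^3)$ per step. Since $f_A$ is smooth on the simplex, the discrete Grönwall inequality gives
$$|y_i^{(n)}-p_*z_i(nh)|=O(\eta)\qquad\text{for }n\le n_*,$$
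uniformly in $z(0)$. Fix $\eta$ so that this error is at most $\gamma/2$ and $h<\gamma$. For cross-attention, set $\varepsilon_0=\eta^3$.

Let $\omega$ be the modulus of continuity of $\Phi$ in $\ell_1$. Define $E_0=\gamma'$ and $E_n=\omega(E_{n-1})+\gamma'$, and choose $\gamma'>0$ so that $E_n\le\gamma/4$ for all $n\le n_*$. Apply Lemma 3.3 with accuracy $\gamma'$ and $a=\gamma/(4(n_*+1))$. Start from a $y^{(0)}$-prompt of accuracy $\gamma'$, and let $V_i$ be the set of tokens of type $i$. By a union bound, with probability $1-e^{-\Omega(T)}$,
$$\Big\|Y_s-\frac1w\sum_{j=0}^{w-1}\Phi(Y_{s-T+j})\Big\|_1\le\gamma'\qquad\text{for all }w\le s\le n_*T .$$

Let $I_n=[(n-1)T+w,\ nT-nw]$. If $s\in I_n$ and $0\le j<w$, then $s-T+j\in I_{n-1}$. The prompt gives $\|Y_s-y^{(0)}\|_1\le E_0$ on $I_0$. By induction, $\|Y_s-y^{(n)}\|_1\le E_n$ on $I_n$ for every $n\le n_*$.

Disjoint blocks of length $w$ ending in $I_n$ cover all but at most $(n+1)w\le\gamma T/4$ positions of page $n$. The frequency of $V_i$ on that page is therefore within $\gamma/2$ of $y_i^{(n)}$, and hence within $\gamma$ of $p_*z_i(nh)$. ∎
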